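\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic}

\newtheorem{thrm}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\rx}{\rv{x}}
\newcommand{\ry}{\rv{y}}
\newcommand{\ru}{\rv{u}}
\newcommand{\dmax}{d_{\max}}

\begin{document}

\title{A Short Proof for Linear Complexity\\ Source Coding with Feedforward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martinian and Wornell showed that, with unit lag feedforward, the
rate-distortion function of a memoryless finite alphabet source with
bounded distortion can be approached with linear complexity. We give
a short, self-contained proof. The encoder moves one uniformly
distributed point backward through the interval maps of posterior
matching. The expected distortion is then exactly that of the test
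channel, and one change of variables gives the rate. For any fixed
tolerance, rounding yields a deterministic fixed rate code that uses a
linear number of bit operations.
\end{abstract}

\section{Introduction}

A controller that acts on a compressed forecast usually finds out soon
afterward what really happened. For a memoryless source this hindsight,
known as feedforward, does not lower the rate needed for a given
distortion \cite{WM,Pradhan}. It does make good codes easier to build.
Martinian and Wornell \cite{MW} showed that for every memoryless finite
alphabet source and bounded distortion measure, feedforward with unit
lag lets one approach the rate-distortion function with linear
complexity. Our purpose is to give a simpler proof of their theorem.

To see the idea, suppose a forecaster may send only a single number in
$[0,1)$. Each day the controller acts according to where the number
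lies, observes the true outcome, and updates the number by an
increasing map that depends on this outcome. Since the maps preserve
order, raising the initial number can only raise each action. So for a
given run of $n$ outcomes only $O(n)$ action sequences are possible,
and a random choice among them has negligible entropy. A good way to
choose is to pick the controller's \emph{final} number uniformly and
work backward.

The proof in \cite{MW} dualizes the feedback code of Ooi and Wornell
\cite{OW}. It alternates a lossless compressor and a shaper on
geometrically growing blocks, all of which must be typical. It
postulates the properties of these two subsystems and refers to
\cite{OW} for their construction. Merhav and Weissman \cite{MeW} extend
the same design to decoders with further side information.

The closest work to ours is that of Shayevitz \cite{Sh}, who dualizes
posterior matching \cite{Horstein,SF}. Our interval maps and decoder
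are his, as is the count of possible reconstructions
\cite[Lemma~2]{Sh}. His analysis imports a contraction theorem from
\cite{SF}, which requires a strictly positive joint distribution and
maps with no common fixed point. It continues with a typicality
argument, given in outline, and the resulting encoder searches a set
of exponentially many candidates. A footnote there suggests, without
proof, that a random selection should work. That the backward maps
preserve the uniform distribution, and that their slopes give the
information density, are also known; see \cite[Lemmas~4 and~7]{SF2},
where they enter a random walk analysis of a feedback code with common
randomness.

What we add is an encoder that follows one backward trajectory, along
with the interval of points that share its reconstruction, and an exact
identity \eqref{eq:identity} for the cost of describing this interval.
The identity replaces the subsystems, the growing blocks, the
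contraction theorem and the typicality arguments. It holds for every
test channel and every block length. Nothing from the works above is
used without proof.

Section~\ref{sec:problem} fixes the model. Sections~\ref{sec:erasure}
and~\ref{sec:hamming} illustrate the code on two examples, which the
proof does not depend on. Section~\ref{sec:general} contains the
general code and its analysis, and Section~\ref{sec:conclusion}
concludes.

\section{Problem Description}
\label{sec:problem}

Sans serif letters denote random variables, $x_i^j$ stands for
$(x_i,\ldots,x_j)$, and $|K|$ is the length of an interval $K$.
Logarithms are to base 2.

The source samples $\rx_1,\ldots,\rx_n$ are independent with
distribution $p$ on a finite alphabet, from which we discard letters of
probability zero. We number the reconstruction letters $0,\ldots,r-1$.
Reconstructing $x$ as $y$ costs $d(x,y)\in[0,\dmax]$. In a code of rate
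$R$, the encoder maps $\rx_1^n$ to one of at most $2^{nR}$ messages,
and the decoder computes $\ry_i$ from the message and the feedforward
$\rx_1^{i-1}$. The average distortion is
$\frac1n\sum_i d(\rx_i,\ry_i)$.

A test channel $W(y|x)$ defines a pair $(\rx,\ry)$ with distribution
$P(x,y)=p(x)W(y|x)$. Let $q$ be the distribution of $\ry$, and put
\[
I_P=I(\rx;\ry)=E\left[\log\frac{W(\ry|\rx)}{q(\ry)}\right],
\qquad D_P=E[d(\rx,\ry)].
\]
Shannon's rate-distortion function is $R(D)=\min\{I_P : D_P\le D\}$,
where $W$ varies and $D$ is large enough for the constraint to be
feasible. The appendix shows that no feedforward code does better. Our
task is to approach the pair $(I_P,D_P)$, for an arbitrary $W$, with
linear complexity.

\section{Example: Erasures \& Binary Expansions}
\label{sec:erasure}

Suppose the source letters are $0$, $1$ and $*$. Bits must be
reproduced exactly, while either bit is acceptable for a $*$. Start
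from any $u\in[0,1)$ and read the source from its last sample to its
first. Replace $u$ by $u/2$ on reading a $0$, replace it by $(1+u)/2$
on reading a $1$, and leave it alone on reading a $*$. This places the
unerased bits, in their original order, at the front of the binary
expansion of $u$.

The decoder outputs the leading bit of the current number. It then
learns the true sample and undoes the corresponding map, which deletes
that bit unless the sample was a $*$. This is the erasure code of
\cite[Section~3]{MW}, written in terms of increasing maps on the unit
interval.

\section{Example: Fair Bits \& Hamming Distortion}
\label{sec:hamming}

Now let the source be fair bits and aim for Hamming distortion $1/4$.
The encoder again reads the source backward. It compares $u$ with a
threshold, which is $3/4$ if the sample is $0$ and $1/4$ if the sample
is $1$. It chooses the reconstruction $0$ below the threshold and $1$
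otherwise, so a uniform $u$ gives an error with probability $1/4$. It
then updates $u$ by rescaling the two sides of the threshold onto
$[0,1/2)$ and $[1/2,1)$. As before, the decoder outputs the leading bit
and undoes the map once it has seen the sample.

For the source sequence $0011$, only five of the sixteen
reconstructions can occur:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|ccccc}
\text{starting value of } u
 & [0,\frac18) & [\frac18,\frac14) & [\frac14,\frac7{16})
 & [\frac7{16},\frac{23}{32}) & [\frac{23}{32},1)\\ \hline
\text{reconstruction} & 0000 & 0010 & 0011 & 0111 & 1111\\
\text{resulting value of } u
 & [0,\frac29) & [\frac29,\frac8{27}) & [\frac8{27},\frac13)
 & [\frac13,\frac12) & [\frac12,1)
\end{array}
\]
An encoder that starts from $1/2$ may thus send any point of
$[1/3,1/2)$, such as $3/8$, whose binary digits are $011$. The decoder
visits $3/8$, $9/16$, $25/32$, $43/64$ and outputs $0111$. The lengths
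in the top row are the probabilities of the five reconstructions, and
those in the bottom row determine how many bits they cost. The general
rate analysis consists of comparing these two rows.

\section{General Finite Alphabets \& Distortion Measures}
\label{sec:general}

Fix a test channel $W$. We define the maps, state the encoder and
decoder, and compute the distortion and the rate. At first we allow
exact real arithmetic, a random seed known only to the encoder, and a
message of variable length whose end the decoder can see.
Corollary~\ref{cor:main} removes all three conveniences.

\subsection{Interval Maps}

For each source letter $x$, cut $[0,1)$ from left to right into
intervals $A(x,0),\ldots,A(x,r-1)$ with $|A(x,y)|=W(y|x)$. In the same
way, cut it into $B(0),\ldots,B(r-1)$ with $|B(y)|=q(y)$. All intervals
have the form $[a,b)$. When $W(y|x)>0$, and hence $q(y)>0$, let
\[
\varphi_{x,y}:A(x,y)\to B(y)
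\]
be the increasing affine bijection. Its slope is $q(y)/W(y|x)$.

\subsection{Encoder and Decoder}

The encoder and decoder appear in Tables~\ref{tab:enc}
and~\ref{tab:dec}. Each pass through either loop takes $O(r)$
arithmetic operations, since an interval is stored as its two
endpoints.

\begin{table}[htb]
\caption{The encoder, with input $x_1^n$ and a seed in $[0,1)$.}
\label{tab:enc}
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\begin{algorithmic}[1]
\STATE Set $u_n$ to the seed and $K_n$ to $[0,1)$.
\FOR{$i=n,n-1,\ldots,1$}
\STATE Let $y_i$ be the letter with $u_i\in A(x_i,y_i)$.
\STATE $u_{i-1}\leftarrow\varphi_{x_i,y_i}(u_i)$ and
 $K_{i-1}\leftarrow\varphi_{x_i,y_i}\bigl(K_i\cap A(x_i,y_i)\bigr)$.
\ENDFOR
\STATE $L\leftarrow\lceil\log(1/|K_0|)\rceil$.
\STATE Send the $L$ binary digits of $v_0$, the least multiple of
 $2^{-L}$ in $K_0$.
\end{algorithmic}
\end{minipage}}
\end{table}

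\begin{table}[htb]
\caption{The decoder, with input $v_0$.}
\label{tab:dec}
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\begin{algorithmic}[1]
\FOR{$i=1,2,\ldots,n$}
\STATE Output the letter $y$ with $v_{i-1}\in B(y)$.
\STATE Receive $x_i$ by feedforward and set
 $v_i\leftarrow\varphi_{x_i,y}^{-1}(v_{i-1})$.
\ENDFOR
\end{algorithmic}
\end{minipage}}
\end{table}

Each $K_i$ has the form $[a,b)$ and contains $u_i$, so $L$ is finite.
The point $v_0$ exists because $|K_0|\ge2^{-L}$. If
$v_{i-1}\in K_{i-1}$, then the decoder outputs $y_i$, because
$K_{i-1}\subseteq B(y_i)$, and it obtains $v_i\in K_i$. By induction,
the decoder reproduces the sequence $y_1^n$ chosen by the encoder.

\subsection{Distortion, Rate and Complexity}

\begin{thrm}
\label{thm:distortion}
Let the seed be uniform on $[0,1)$ and independent of the source. Then
every pair $(\rx_i,\ry_i)$ has distribution $P$. In particular, the
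expected average distortion equals $D_P$.
\end{thrm}

\begin{proof}
Suppose $\ru_i$ is uniform, as it is for $i=n$. It is a function of the
seed and $\rx_{i+1}^n$, so it is independent of $\rx_i$. Hence
$(\rx_i,\ry_i)=(x,y)$ with probability $p(x)\,|A(x,y)|=P(x,y)$. Given
this event, $\ru_i$ is uniform on $A(x,y)$, so $\ru_{i-1}$ is uniform
on $B(y)$. Since $\Pr[\ry_i=y]=q(y)=|B(y)|$, it follows that
$\ru_{i-1}$ is uniform on $[0,1)$. Downward induction on $i$ completes
the proof.
\end{proof}

\begin{thrm}
\label{thm:rate}
With the same seed, the message length satisfies
\[
nI_P\le E[\rv{L}]\le nI_P+\log(nr)+1 .
\]
\end{thrm}

\begin{proof}
Fix $x_1^n$. Both partitions list the letters in the same order, so
each step $u_i\mapsto u_{i-1}$ is increasing on all of $[0,1)$. Thus
every $y_i$ is a nondecreasing function of the seed. Different
reconstructions therefore have different sums $\sum_i y_i$, so at most
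$n(r-1)+1\le nr$ reconstructions occur.

Let $y_1^n$ be one of them, and let $J$ be the set of seeds that
produce it. By line~4 of the encoder and downward induction, $K_i$ is
the set of values taken by $u_i$ over the seeds that produce
$y_{i+1}^n$. So the affine map
$\varphi_{x_1,y_1}\circ\cdots\circ\varphi_{x_n,y_n}$ carries $J$ onto
$K_0$. In particular $J$ is an interval, and multiplying slopes gives
\[
|K_0|=|J|\prod_{i=1}^n\frac{q(y_i)}{W(y_i|x_i)},
\qquad\text{where}\quad
|J|=\Pr[\ry_1^n=y_1^n\mid\rx_1^n=x_1^n].
\]
Take logarithms and expectations. By Theorem~\ref{thm:distortion},
\begin{equation}
\label{eq:identity}
E\left[\log\frac1{|\rv{K}_0|}\right]=nI_P+H(\ry_1^n\mid\rx_1^n).
\end{equation}
By our count, the last term lies between $0$ and $\log(nr)$. Rounding
up adds at most one bit.
\end{proof}

These are the distortion and rate conclusions of
\cite[Theorems~1 and~2]{MW}, whose encoder also makes a random choice
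and has variable length. To obtain a code in the strict sense of
Section~\ref{sec:problem}, with linear complexity even when bit
operations are counted, we round $P$, work in blocks, and let the seed
run through a grid.

\begin{corol}
\label{cor:main}
Fix a memoryless finite alphabet source, a distortion measure bounded
by $\dmax$, a test channel, and $0<\epsilon\le1$. For all large $n$
there is a deterministic code with unit lag feedforward and fixed rate
at most $I_P+\epsilon$ whose average distortion is within $\epsilon$ of
$D_P$, both in expectation and with probability tending to one. Apart
from counting samples and bits, its encoder and decoder perform $O(n)$
arithmetic operations on integers of
$O(\epsilon^{-1}\log^2(2/\epsilon))$ bits. The implied constants depend
only on the alphabet sizes and $\dmax$.

In particular, for each fixed $\epsilon$, rate at most $R(D)+\epsilon$
and expected distortion at most $D+\epsilon$ are attained with a number
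of bit operations linear in $n$.
\end{corol}

\begin{proof}
For a large integer $k$, choose a joint distribution $P'$ whose entries
are positive multiples of $k^{-2}$ and within $O(k^{-2})$ of those of
$P$. (Raise all entries but a largest one to such multiples, and take
the excess from that one.) Cut the source into blocks of length $k$.
Encode the $j$th block using the maps built from $P'$ and the seed
$(j\bmod k^2)/k^2$.

The endpoints of each $K_i$ arise from fractions with $O(\log k)$ bits
by at most $k$ affine maps whose coefficients are also such fractions.
They therefore have $O(k\log k)$ bits, even without cancellation. Hence
$L=O(k\log k)$ for any seed, and the points $u_i$ and $v_i$ in our code
have $O(k\log k)$ bits as well. Precede each block's message by its
length, in a fixed field of $O(\log k)$ bits.

Pick a block uniformly from a group of $k^2$ consecutive blocks, so
that its seed is uniform on the grid. Its message length and distortion
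are functions of $(\rx_1^k,\ry_1^k)$. The distribution of this pair is
within $O(1/k)$, in total variation, of the one in
Theorems~\ref{thm:distortion} and~\ref{thm:rate} for $P'$. Indeed,
changing the distribution of the $k$ source samples costs
$k\cdot O(k^{-2})$. Given these samples, each of the at most $kr$
intervals $J$ contains a fraction of the grid within $k^{-2}$ of $|J|$.
So the expected average distortion is $D_{P'}+O(1/k)$, and the expected
number of bits per sample is at most
\[
I_{P'}+O\Bigl(\frac{\log k}{k}\Bigr)+O(\log k)\cdot O(1/k).
\]
Also $D_{P'}-D_P=O(k^{-2})$, and $I_{P'}-I_P=O(k^{-2}\log k)$ by the
modulus of continuity of $t\log t$. Thus for some
$k=O(\epsilon^{-1}\log(2/\epsilon))$, the expected rate of a group is
at most $I_P+\epsilon/2$ and its expected average distortion is within
$\epsilon/2$ of $D_P$.

Fix this $k$. Encode all complete groups, and reconstruct the fewer
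than $k^3$ remaining samples as $0$. Pad the output to
$\lfloor n(I_P+\epsilon)\rfloor$ bits, one of which is a flag. If the
messages do not fit, the encoder stops and sets the flag, and the
decoder outputs $0$ throughout. The groups are independent and
identically distributed. By the law of large numbers, with probability
tending to one the messages fit and the average distortion is within
$3\epsilon/4$ of $D_P$. Since $d$ is bounded, the claim in expectation
follows.

A block takes $O(k+L)$ operations, with $L$ found by repeated doubling.
The encoder stops once the lengths exceed the budget, so the total is
$O(n)$. Counting samples and bits in binary takes $O(n)$ bit
operations in all. For the last assertion, take a test channel that
attains $R(D)$.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The proof rests on two properties of the backward maps. They preserve
the uniform distribution when averaged over the source, which
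determines the distortion and the term $nI_P$ in \eqref{eq:identity}.
They also preserve order, which makes the other term logarithmic. The
pairs $(\rx_i,\ry_i)$ may be strongly dependent. For instance, if
$W(y|x)=q(y)$, every map is the identity and $\ry_1=\cdots=\ry_n$. This
does no harm, because the sum in \eqref{eq:identity} is evaluated one
pair at a time. That is why no condition on fixed points is needed.

Repeating any fixed block code gives complexity that is formally linear
in $n$, but an unstructured codebook requires a search exponential in
its block length. In Corollary~\ref{cor:main}, the number of arithmetic
operations per sample is bounded independently of $\epsilon$, and the
number of bit operations per sample is polynomial in $1/\epsilon$. Like
the results of \cite{MW}, ours concern memoryless sources and perfect
side information with unit lag. It would be interesting to find a
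similar identity for noisy side information.

\appendix
\section{The Converse}

For completeness we include the standard argument that feedforward
cannot improve on $R(D)$ for a memoryless source
\cite{WM,Pradhan,MW}.

\begin{prop}
A feedforward code of rate $R$ and expected average distortion at most
$D$ has $R\ge R(D)$.
\end{prop}

\begin{proof}
Let $\rv{m}$ be the message and put $D_i=E[d(\rx_i,\ry_i)]$. Then
\[
nR\ge I(\rv{m};\rx_1^n)
\stackrel{(a)}{=}\sum_{i=1}^n I(\rx_i;\rv{m},\rx_1^{i-1})
\stackrel{(b)}{\ge}\sum_{i=1}^n I(\rx_i;\ry_i)
\ge\sum_{i=1}^n R(D_i)
\stackrel{(c)}{\ge}nR(D).
\]
Step (a) is the chain rule together with the independence of the
samples. Step (b) holds because $\ry_i$ is a function of
$(\rv{m},\rx_1^{i-1})$, and (c) because $R(\cdot)$ is convex and
nonincreasing.
\end{proof}

Since $R(\cdot)$ is continuous, this proposition and
Corollary~\ref{cor:main} show that the operational rate-distortion
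function with feedforward equals $R(D)$.

\begin{small}
\begin{thebibliography}{9}

\bibitem{WM}
T.~Weissman and N.~Merhav, ``On competitive prediction and its relation
to rate-distortion theory,'' \emph{IEEE Trans. Inform. Theory},
vol.~49, no.~12, 2003.

\bibitem{Pradhan}
S.~S. Pradhan, ``Source coding with feedforward: Gaussian sources,'' in
\emph{Proc. IEEE Int. Symp. Information Theory}, Chicago, IL, 2004.

\bibitem{MW}
E.~Martinian and G.~W. Wornell, ``Source coding with fixed lag side
information,'' in \emph{Proc. 42nd Annual Allerton Conference},
Monticello, IL, 2004. arXiv:cs/0410008.

\bibitem{OW}
J.~M. Ooi and G.~W. Wornell, ``Fast iterative coding techniques for
feedback channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~44, no.~7,
pp.~2960--2976, 1998.

\bibitem{MeW}
N.~Merhav and T.~Weissman, ``Coding for the feedback Gel'fand--Pinsker
channel and the feedforward Wyner--Ziv source,'' arXiv:cs/0509039,
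2005.

\bibitem{Sh}
O.~Shayevitz, ``A symbolic dynamical system approach to lossy source
coding with feedforward,'' arXiv:1001.3486, 2010.

\bibitem{Horstein}
M.~Horstein, ``Sequential transmission using noiseless feedback,''
\emph{IEEE Trans. Inform. Theory}, vol.~9, no.~3, pp.~136--143, 1963.

\bibitem{SF}
O.~Shayevitz and M.~Feder, ``Optimal feedback communication via
posterior matching,'' \emph{IEEE Trans. Inform. Theory}, vol.~57,
no.~3, 2011. arXiv:0909.4828.

\bibitem{SF2}
O.~Shayevitz and M.~Feder, ``A simple proof for the optimality of
randomized posterior matching,'' arXiv:1507.08929, 2015.

\end{thebibliography}
\end{small}

\end{document}
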